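# Stochastic Majorize-Minimize Subspace Algorithm with Residual Memory: Arbitrary Noise and Optimal Acceleration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Majorize-Minimize (MM) subspace algorithms avoid a large linear system by minimizing a quadratic majorant along a few directions only. With noisy gradients, their general convergence theory requires the noise to be a small fraction of the true gradient, which excludes ordinary mini-batches. With exact gradients, it guarantees no better rate than gradient descent. We show that both restrictions disappear when the stored directions are built from past residuals of the majorant. With two directions, the scheme converges almost surely on non-convex problems, under zero-mean noise of any amplitude. With one more matrix-vector product, it follows the full-space algorithm along every path, up to second-order terms in the stepsize. With three directions and no tuning, its complexity on convex problems is that of full-space MM plus that of Nesterov's method, and both terms are necessary. We also prove that memory gradient subspaces of any fixed length are neither consistent under such noise nor accelerated.**

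***Index Terms*—Stochastic optimization, Majorization-Minimization, subspace acceleration, convergence rate, binary logistic regression.**

## I. Introduction

Many tasks in learning and in inverse problems take the form

$$\text{minimize}_{x\in\mathbb R^N}\ F(x), \tag{1}$$

where $F$ is smooth, $N$ is large, and $\nabla F$ may be known only up to a random error. Quadratic MM methods replace $F$ by a majorant with curvature matrix $A_k$. Since $A_k$ is too large to invert, MM subspace algorithms [4] minimize the majorant along a few directions. The usual choice, called 3MG, takes the current gradient and the previous step.

How much is lost by not working in the full space? To our knowledge, the available answers are pessimistic in two respects.

The first concerns noise. Fest and Chouzenoux [8], [3] proved almost sure convergence when the error has standard deviation at most $C\|\nabla F(x_k)\|$, with $C$ of the order of the inverse condition number of $A_k$. The noise must therefore vanish at the solution. The online least squares method of [6] also has vanishing errors, obtained by averaging the data. The full-space algorithm needs no such restriction.

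The second concerns speed. The rate guaranteed in [5] for low-dimensional subspaces is the one obtained from the gradient direction alone.

In this work, we keep the scheme of [8] and change only its subspace. We store averages of the *residuals*, that is, of the gradients of the majorant at its subspace minimizer. This yields:

- convergence for any noise amplitude, at the optimal non-convex rate (Theorem 1);
- pathwise tracking of the full-space algorithm, and hence statistical efficiency (Theorem 2);
- accelerated rates, with no restart and no knowledge of the problem constants (Theorem 3).

Propositions 1 and 2 show that the usual subspaces cannot provide these guarantees.

Section II presents the algorithm and Section III its analysis. Section IV applies the results to logistic regression, and Section V concludes.

## II. Proposed formulation

### A. Stochastic subspace MM scheme

A majorant metric assigns to each $x$ a symmetric positive definite matrix $A(x)$ such that

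$$(\forall x'\in\mathbb R^N)\quad F(x')\le F(x)+\nabla F(x)^\top(x'-x)+\tfrac12\|x'-x\|^2_{A(x)}, \tag{2}$$

where $\|v\|_A^2=v^\top Av$. At iteration $k$, we can multiply vectors by $A_k=A(x_k)$, and we observe $g_k=\nabla F(x_k)+\epsilon_k$. The minimizer of $g_k^\top d+\frac12\|d\|_{A_k}^2$ over a subspace $V=\operatorname{ran}D$ is

$$d_k(V)=-D(D^\top A_kD)^\dagger D^\top g_k. \tag{3}$$

Given $x_0$, subspaces $V_k$ and deterministic stepsizes $\gamma_k\in(0,1]$, the scheme of [8] reads

$$(\forall k\in\mathbb N)\quad x_{k+1}=x_k+\gamma_kd_k(V_k). \tag{4}$$

We define the residual and the squared step length by

$$r_k(V)=g_k+A_kd_k(V),\qquad \delta_k(V)=\|d_k(V)\|_{A_k}^2,$$

and omit the argument when $V=V_k$. Then

$$x_{k+1}=x_k-\gamma_kA_k^{-1}g_k+\gamma_kA_k^{-1}r_k. \tag{5}$$

The last term is the departure from the full-space step. Since $V_k$ depends on $g_k$, this term is nonlinear in the noise and creates a bias.

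### B. Residual memory

The residual is orthogonal to $V_k$. If $V_k$ contains a sum of past residuals, the new residual therefore cannot reinforce that sum. We use this fact with two sets of weights. Starting from $m_0=p_0=q_0=0$, let

$$\bar m_k=(1-\gamma_k)m_k,\qquad m_{k+1}=\bar m_k+\gamma_kr_k, \tag{6}$$

$$p_{k+1}=p_k+w_kr_k,\qquad q_{k+1}=q_k+W_{k+1}(x_{k+1}-x_k). \tag{7}$$

Here $w_k=(k+1)/\delta_k$, with $w_k=0$ if $\delta_k=0$, and $W_k=\sum_{j<k}w_j$. Set

$$U_k=\operatorname{span}\{g_k,\ \bar m_k,\ p_k,\ q_k\}. \tag{8}$$

The *plain* algorithm takes $V_k=U_k$. When $\bar m_k\ne0$, the *tilted* algorithm also forms

$$U_k'=\Big\{v+\gamma_k\frac{\bar m_k^\top v}{\|\bar m_k\|^2}\,r_k(U_k)\ :\ v\in U_k\Big\}, \tag{9}$$

which costs one more product by $A_k$. It takes $V_k=U_k'$ if

$$\|\bar m_k+\gamma_kr_k(U_k')\|\le\|\bar m_k\|\quad\text{and}\quad\delta_k(U_k')\ge\tfrac14\delta_k(U_k), \tag{10}$$

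and $V_k=U_k$ in all other cases.

Theorems 1 and 2 use only that $g_k,\bar m_k\in U_k$. They thus hold with two directions, as many as in 3MG. Theorem 3 concerns $\gamma_k\equiv1$. In that case $\bar m_k=0$, the two variants coincide, and three directions remain. Other directions computed from the observations, such as $x_k-x_{k-1}$, may be added to $U_k$ without affecting any proof.

### C. Link with the full-space method

Let $y_k=x_k-A_k^{-1}m_k$. Substituting $\gamma_kr_k=m_{k+1}-m_k+\gamma_km_k$ in (5) gives

$$y_{k+1}=y_k-\gamma_kA_k^{-1}g_k+e_k,\qquad e_k=\gamma_kA_k^{-1}m_k+(A_k^{-1}-A_{k+1}^{-1})m_{k+1}. \tag{11}$$

The sequence $(y_k)$ is never computed. It performs full-space steps, with an error controlled by the size of the memory.

## III. Convergence analysis

We write $\mathbb E_k$ for the expectation conditional on $\epsilon_0,\dots,\epsilon_{k-1}$. We set $f_k=\nabla F(x_k)$, $F^*=\inf F$ and $\Delta_k=F(x_k)-F^*$. The letter $c$ denotes a positive deterministic constant, independent of $k$, whose value may change between occurrences.

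### A. Assumptions

*Assumption 1:* $F^*>-\infty$ and $\nabla F$ is $L$-Lipschitz.

*Assumption 2:* Inequality (2) holds, and $\eta I\preceq A(x)\preceq\nu I$ for all $x$, with $\eta>0$. We set $\kappa=\nu/\eta$.

*Assumption 3:* The map $x\mapsto A(x)^{-1}$ is $\ell$-Lipschitz.

*Assumption 4:* There exist $C,\sigma\ge0$ such that, almost surely (a.s.),

$$\mathbb E_k\epsilon_k=0,\qquad \mathbb E_k\|\epsilon_k\|^2\le C^2\|f_k\|^2+\sigma^2.$$

*Assumption 5:* Either $\ell=0$, or $(f_k)$ is a.s. bounded by a deterministic constant.

No upper bound is imposed on $C$ or $\sigma$.

### B. Convergence results

We begin with two deterministic lemmas, valid under Assumption 2.

*Lemma 1:* For every subspace $V$, we have $r_k(V)\perp V$, $\delta_k(V)=-g_k^\top d_k(V)$, and

$$\delta_k(V)\le\|g_k\|^2_{A_k^{-1}},\qquad\|d_k(V)\|\le\|g_k\|/\eta,\qquad\|r_k(V)\|^2\le\kappa\|g_k\|^2.$$

If $g_k\in V$, then $\|g_k\|^2+\|r_k(V)\|^2\le\nu\delta_k(V)$.

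*Proof:* Drop indices and arguments. The optimality condition is $r\perp V$. In particular $r^\top d=0$, which gives $\delta=-g^\top d$ and $\|g\|^2_{A^{-1}}=\delta+\|r\|^2_{A^{-1}}$. The three displayed bounds follow. If $g\in V$, then $\|g\|^2+\|r\|^2=\|r-g\|^2=\|Ad\|^2\le\nu\delta$. ∎

*Lemma 2:* Both variants satisfy $\|g_k\|^2\le4\nu\delta_k$ and

$$\|m_{k+1}\|^2\le(1-\gamma_k)^2\|m_k\|^2+\kappa\gamma_k^2\|g_k\|^2. \tag{12}$$

The tilted variant also satisfies

$$\|m_{k+1}\|\le\max\{(1-\gamma_k)\|m_k\|,\ 3\kappa\gamma_k\|g_k\|\}. \tag{13}$$

*Proof:* The first claim follows from Lemma 1 and (10). If $V_k=U_k$, then $r_k\perp\bar m_k$, which gives (12). If $V_k=U_k'$, then (12) follows from (10).

For (13), drop the index $k$. If $\|\bar m\|\le2\kappa\gamma\|g\|$, then (12) suffices. Otherwise, we show that (10) holds. Let $d,r,\delta$ refer to $U$, and $d',r',\delta'$ to $U'$.

The linear map in (9) is injective on $U$, because $r\perp U$. It moves each $v$ by at most $t\|v\|_A$ in $A$-norm, where $t=\sqrt\kappa\,\gamma\|r\|/\|\bar m\|$. Thus $U$ and $U'$ have equal dimension, and the sine of their largest principal angle in the metric $A$ is at most $t$. This sine is the operator norm of the difference of the $A$-orthogonal projectors onto $U$ and $U'$. Since $d$ and $d'$ are the projections of $-A^{-1}g$,

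$$\|d'-d\|_A\le\frac{t\|g\|}{\sqrt\eta}\le\frac{\|r\|}{2\sqrt\nu}\le\frac{\sqrt\delta}{2}.$$

Hence $\delta'\ge\delta/4$ and $\|r'-r\|\le\|r\|/2$. Finally, $\bar m+\gamma r$ lies in $U'$ and is therefore orthogonal to $r'$. This gives

$$\|\bar m+\gamma r'\|^2=\|\bar m\|^2+\gamma^2\big(\|r'-r\|^2-\|r\|^2\big)\le\|\bar m\|^2.\qquad∎$$

*Lemma 3:* Let Assumptions 1–5 hold and let $\zeta\in(0,\frac12]$. There exist $\lambda,\bar\gamma>0$ such that $\mathcal L_k=F(y_k)-F^*+\lambda\|m_k\|^2$ satisfies

$$(1-\zeta)(\Delta_k+\lambda\|m_k\|^2)\le\mathcal L_k\le(1+\zeta)(\Delta_k+\lambda\|m_k\|^2) \tag{14}$$

and, whenever $\gamma_k\le\bar\gamma$,

$$\mathbb E_k\mathcal L_{k+1}\le\mathcal L_k-(1-\zeta)\gamma_k\big(\|f_k\|^2_{A_k^{-1}}+2\lambda\|m_k\|^2\big)+c\sigma^2\gamma_k^2. \tag{15}$$

The constants depend only on $\zeta$ and on those in the assumptions.

*Proof:* By induction, $x_k$, $m_k$ and $g_k$ are square integrable. Let $G_k^2=\mathbb E_k\|g_k\|^2$. Then

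$$\|f_k\|^2\le G_k^2\le(1+C^2)\|f_k\|^2+\sigma^2,$$

and $\ell G_k\le c$ by Assumption 5. Lemmas 1 and 2 give

$$\|e_k\|\le\frac{\gamma_k}{\eta}\|m_k\|+\frac{\min\{\ell\gamma_k\|g_k\|,1\}}{\eta}\big(\|m_k\|+\sqrt\kappa\gamma_k\|g_k\|\big).$$

Therefore

$$\mathbb E_k\|e_k\|\le c\gamma_k(\|m_k\|+\gamma_kG_k),\qquad\mathbb E_k\|e_k\|^2\le c\gamma_k^2(\|m_k\|^2+G_k^2). \tag{16}$$

Apply the descent lemma to (11), using $\|\nabla F(y_k)-f_k\|\le L\|m_k\|/\eta$, and then Young's inequality:

$$\begin{aligned}\mathbb E_kF(y_{k+1})-F(y_k)&\le-\gamma_k\|f_k\|^2_{A_k^{-1}}+c\gamma_k\|m_k\|(\|f_k\|+\|m_k\|)+c\gamma_k^2G_k^2\\&\le-(1-\tfrac\zeta2)\gamma_k\|f_k\|^2_{A_k^{-1}}+c_1\gamma_k\|m_k\|^2+c_1\gamma_k^2G_k^2,\end{aligned}$$

for some constant $c_1$. Add $\lambda$ times the conditional expectation of (12). This yields (15), provided that

$$\lambda\ge c_1/\zeta,\qquad\bar\gamma\le\zeta,\qquad(c_1+\lambda\kappa)(1+C^2)\nu\bar\gamma\le\zeta/2.$$

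Moreover,

$$|F(y_k)-F(x_k)|\le\|f_k\|\|m_k\|/\eta+L\|m_k\|^2/(2\eta^2). \tag{17}$$

Since $\|f_k\|^2\le2L\Delta_k$, Young's inequality gives (14) for $\lambda$ large enough. We choose $\lambda$ first and $\bar\gamma$ second. ∎

*Theorem 1:* Under Assumptions 1–5, both variants have the following properties.

(i) Suppose $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Then a.s. $(F(x_k))$ converges and $\nabla F(x_k)\to0$. If $F$ is also coercive with isolated stationary points, $(x_k)$ converges a.s. to one of them.

(ii) There exists $\bar\gamma>0$ such that, for $\gamma_k\equiv\gamma\le\bar\gamma$ and all $K\ge1$,

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2_{A_k^{-1}}\le\frac{2\Delta_0}{\gamma K}+c\sigma^2\gamma.$$

(iii) Suppose $\|\nabla F(x)\|^2_{A(x)^{-1}}\ge2\vartheta(F(x)-F^*)$ for all $x$, with $\vartheta\in(0,1]$. If $\gamma_k\to0$ and $\limsup(1/\gamma_{k+1}-1/\gamma_k)<2\vartheta$, then $\mathbb E\Delta_k=O(\gamma_k)$. If instead $\sigma=0$ and $\gamma_k\equiv\gamma$ is small enough, then $\mathbb E\Delta_k\le2(1-\vartheta\gamma)^k\Delta_0$.

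*Proof:* (i) We use the Robbins–Siegmund lemma [19]: if nonnegative adapted sequences satisfy $\mathbb E_k\mathcal L_{k+1}\le\mathcal L_k-a_k+b_k$ with $\sum b_k<\infty$, then a.s. $(\mathcal L_k)$ converges and $\sum a_k<\infty$.

Applied to (15) for large $k$, it shows that $(\mathcal L_k)$ converges and $\sum\gamma_k\|f_k\|^2<\infty$. By (14), the sequences $(\Delta_k)$, $(f_k)$ and $(G_k)$ are a.s. bounded. So $\sum\gamma_k^2G_k^2<\infty$, and hence $\sum\gamma_k^2\|g_k\|^2<\infty$ a.s. Then (12) and $\sum\gamma_k=\infty$ give $m_k\to0$. By (17), $(F(x_k))$ converges.

By (11) and (16), the increments of $(y_k)$ have conditional means $O(\gamma_k)$ and summable conditional variances. Their martingale part thus converges a.s. Hence, for some a.s. finite $B>0$,

$$\|x_j-x_k\|\le B\sum_{i=k}^{j-1}\gamma_i+o(1)\quad\text{as }k\to\infty,\text{ uniformly in }j\ge k.$$

Suppose $\|f_k\|\ge2a>0$ for infinitely many $k$. For large such $k$, we have $\|f_j\|\ge a$ as long as $\sum_{i=k}^{j-1}\gamma_i\le a/(2LB)$. Thus $\sum_{j\ge k}\gamma_j\|f_j\|^2\ge a^3/(2LB)$, contradicting summability. So $f_k\to0$.

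If $F$ is coercive, $(x_k)$ is bounded. Since $x_{k+1}-x_k\to0$, its cluster points form a connected set of stationary points. The last claim follows.

(ii) Take expectations in (15) with $\zeta=\frac12$ and sum, using $\mathcal L_0=\Delta_0$ and $\mathcal L_K\ge0$.

(iii) Let $\vartheta'=\vartheta(1-\zeta)/(1+\zeta)$. For $\gamma_k\le\bar\gamma$, (14) and (15) give

$$\mathbb E\mathcal L_{k+1}\le(1-2\vartheta'\gamma_k)\mathbb E\mathcal L_k+c\sigma^2\gamma_k^2.$$

The case $\sigma=0$ follows with $\zeta=\frac13$. For vanishing stepsizes, choose $\zeta$ and $\alpha\in(0,2\vartheta')$ such that $\gamma_k/\gamma_{k+1}\le1+\alpha\gamma_k$ for large $k$. Then $v_k=\mathbb E\mathcal L_k/\gamma_k$ eventually satisfies $v_{k+1}\le(1-(2\vartheta'-\alpha)\gamma_k)v_k+c\gamma_k$, so it is bounded. ∎

Taking $\gamma$ of order $K^{-1/2}$ in (ii) gives the rate $O(K^{-1/2})$, whose order is optimal for stochastic first-order methods [1]. The tilted variant has a stronger property.

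*Theorem 2:* Consider the tilted variant under Assumptions 1–3.

(i) Suppose $\|g_k\|\le G$ and $1/\gamma_{k+1}\le1/\gamma_k+1$ for all $k$. Then, with no probabilistic assumption on the errors,

$$\|x_k-y_k\|\le c\gamma_k,\qquad\big\|y_{k+1}-y_k+\gamma_kA(y_k)^{-1}(\nabla F(y_k)+\epsilon_k)\big\|\le c\gamma_k^2,$$

where $c$ depends only on $L,\eta,\nu,\ell,G$.

(ii) Let $F$ be $\mu$-strongly convex with Lipschitz Hessian and minimizer $x^*$, and set $H=\nabla^2F(x^*)$. Suppose that a.s. $\mathbb E_k\epsilon_k=0$, $\|\epsilon_k\|\le\sigma$, and $\mathbb E_k\epsilon_k\epsilon_k^\top$ tends to a deterministic matrix $\Sigma$. Let $\gamma_k=(k+1)^{-a}$ with $\frac12<a<1$. Then, in distribution,

$$\sqrt K\Big(\frac1K\sum_{k<K}x_k-x^*\Big)\longrightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}).$$

*Proof:* (i) The stepsize condition gives $(1-\gamma_k)\gamma_{k-1}\le\gamma_k$ and $\gamma_{k-1}\le2\gamma_k$. Induction in (13) yields $\|m_{k+1}\|\le3\kappa G\gamma_k$, and so $\|m_k\|\le6\kappa G\gamma_k$. Hence $\|x_k-y_k\|\le c\gamma_k$ and $\|e_k\|\le c\gamma_k^2$. It remains to use (11) and

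$$\|A_k^{-1}g_k-A(y_k)^{-1}(\nabla F(y_k)+\epsilon_k)\|\le(\ell G+L/\eta)\|x_k-y_k\|.$$

(ii) We first bound the gradients. By (2) and Lemma 1,

$$\Delta_{k+1}\le\Delta_k-\gamma_k\sqrt{\delta_k}\big(\tfrac12\sqrt{\delta_k}-\sigma/\sqrt\eta\big).$$

Thus $\Delta_k$ increases by at most $\sigma^2/(2\eta)$, and only when $\delta_k<4\sigma^2/\eta$. In that case, Lemma 2 gives $\|f_k\|\le5\sqrt\kappa\sigma$, whence $\Delta_k\le25\kappa\sigma^2/(2\mu)$. So $(\Delta_k)$, $(f_k)$ and $(g_k)$ are bounded by deterministic constants.

Part (i) therefore applies, as does Theorem 1(iii) with $\vartheta=\mu/\nu$. With $u_k=x_k-x^*$, both $\mathbb E\|u_k\|^2$ and $\mathbb E\|y_k-x^*\|^2$ are $O(k^{-a})$.

We conclude by the averaging argument of [17]. From (11),

$$\sum_{k<K}A_k^{-1}g_k=\sum_{k<K}\frac{y_k-y_{k+1}}{\gamma_k}+\sum_{k<K}\frac{e_k}{\gamma_k}.$$

Summation by parts bounds the first sum on the right by $O(K^{a/2})$ in $L^1$. The second is $O(K^{1-a})$. With $A_*=A(x^*)$, we also have

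$$A_k^{-1}g_k=A_*^{-1}(Hu_k+\epsilon_k)+(A_k^{-1}-A_*^{-1})\epsilon_k+O(\|u_k\|^2).$$

The middle terms are martingale increments, and their sum is $O(K^{(1-a)/2})$ in $L^2$. Hence

$$\mathbb E\Big\|\sum_{k<K}(Hu_k+\epsilon_k)\Big\|=O(K^{a/2}+K^{1-a})=o(\sqrt K).$$

Finally, $K^{-1/2}\sum_{k<K}\epsilon_k\to\mathcal N(0,\Sigma)$ by the central limit theorem for bounded martingale increments. ∎

The covariance in (ii) is the asymptotically optimal one in stochastic optimization [7].

### C. Acceleration results

In this subsection, $F$ is convex and differentiable, $x^*$ is a minimizer, and $u_k=x_k-x^*$. The next lemma uses only (7), the definition of the weights, and its stated hypotheses.

*Lemma 4:* Let $K\ge1$, $T>0$ and $\Delta_K>0$. Suppose that, for every $k<K$, $r_k$ is orthogonal to $p_k$ and $q_k$, and

$$0<\delta_k\le4(\Delta_k-\Delta_{k+1}),\qquad\|r_k\|^2\le\nu\delta_k, \tag{18}$$

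$$\Delta_k\le2r_k^\top u_k+2T\delta_k,\qquad\nu\|u_k\|^2\le T^2\Delta_k. \tag{19}$$

Then $K<80\,T(1+Z)$, where $Z=\frac1K\sum_{k<K}\ln(\Delta_k/\Delta_K)$.

*Proof:* Set

$$S=\sum_{k<K}w_k\Delta_k,\qquad Q=\sum_{k<K}\frac{(k+1)w_k}{W_{k+1}},\qquad X=\frac{32S}{K^3}.$$

*Step 1: upper bound on $S$.* Let $\lambda=2T^2/\nu$ and

$$z_k=\sum_{j<k}w_j(u_j-\lambda r_j)=W_ku_k-q_k-\lambda p_k.$$

Orthogonality gives $r_k^\top(z_k+w_ku_k)=W_{k+1}r_k^\top u_k$. Expanding $\|z_{k+1}\|^2$ and using convexity of the squared norm, with the convention $\|z_0\|^2/W_0=0$, we obtain

$$\frac{\|z_{k+1}\|^2}{W_{k+1}}\le\frac{\|z_k\|^2}{W_k}+w_k\|u_k\|^2-2\lambda w_kr_k^\top u_k+\lambda^2\frac{w_k^2\|r_k\|^2}{W_{k+1}}.$$

Sum over $k$ and use the second inequalities in (18) and (19). This gives $2\sum_{k<K}w_kr_k^\top u_k\le S/2+2T^2Q$. Since $\sum_{k<K}w_k\delta_k\le K^2$, the first inequality in (19) yields

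$$S\le4T^2Q+4TK^2. \tag{20}$$

*Step 2: lower bound on $S$.* By (18),

$$KZ=\sum_{k<K}(k+1)\ln\frac{\Delta_k}{\Delta_{k+1}}\ge\sum_{k<K}\frac{(k+1)\delta_k}{4\Delta_k}.$$

The Cauchy–Schwarz inequality gives $4KZS\ge\big(\sum_{k<K}(k+1)\big)^2\ge K^4/4$, that is,

$$XZ\ge2. \tag{21}$$

*Step 3: upper bound on $Q$.* For $1\le j\le K$ and $i=\lfloor j/2\rfloor$, the Cauchy–Schwarz inequality and (18) give

$$W_j\ge(i+1)\sum_{k=i}^{j-1}\frac1{\delta_k}\ge\frac{(i+1)(j-i)^2}{4\Delta_i}\ge\frac{j^3}{32\Delta_i}.$$

As $W_K\le S/\Delta_K$, we get $W_K/W_j\le X(K/j)^3\Delta_i/\Delta_K$. Each $i<K$ occurs at most twice, and $\sum_{j\le K}\ln(K/j)\le K$. For $k\ge1$, we also have $w_k/W_{k+1}\le\ln(W_{k+1}/W_k)$. Therefore

$$\begin{aligned}Q&\le1+2\sum_{k=1}^{K-1}k\ln\frac{W_{k+1}}{W_k}=1+2\sum_{j=1}^K\ln\frac{W_K}{W_j}\\&\le1+2K(\ln X+3+2Z)\le K(5+4Z+2X).\end{aligned}$$

*Step 4: conclusion.* With $\tau=T/K$, (20) becomes

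$$X\le128\tau^2(5+4Z+2X)+128\tau.$$

If $\tau(1+Z)\le1/80$, then $256\tau^2\le0.04$. Multiplying by $Z$ gives $0.96\,XZ\le0.1+1.6$, which contradicts (21). ∎

*Theorem 3:* Let Assumption 2 hold and let $\gamma_k\equiv1$. Suppose that the gradients are exact or, more generally, that $\|\epsilon_k\|\le\|f_k\|/(5\sqrt\kappa)$. Let $\mathcal S=\{x:F(x)\le F(x_0)\}$.

(i) Suppose that, for some $\theta,\mu>0$ and all $x\in\mathcal S$,

$$\nabla F(x)^\top(x-x^*)\ge\theta\|x-x^*\|^2_{A(x)},\qquad F(x)-F^*\ge\tfrac\mu2\|x-x^*\|^2. \tag{22}$$

Then, for every $k$,

$$\Delta_k\le\Delta_0\exp\Big(1-\frac{k}{80\max\{1/\theta,\ \sqrt{2\nu/\mu}\}}\Big).$$

(ii) Suppose instead that $\|x-x^*\|\le R$ and $\|x-x^*\|_{A(x)}\le R_A$ on $\mathcal S$. Then $\Delta_k\le\varepsilon$ as soon as

$$k+1\ge480\max\big\{R_A^2/\varepsilon,\ R\sqrt{\nu/\varepsilon}\big\}.$$

*Proof:* We have $\|g_k\|\ge\frac45\|f_k\|$, so Lemma 1 gives $\|\epsilon_k\|_{A_k^{-1}}\le\frac14\sqrt{\delta_k}$. By (2), $\Delta_{k+1}\le\Delta_k-\delta_k/4$. Thus $x_k\in\mathcal S$, and (18) holds as long as $\Delta_k>0$. Lemma 1 also gives the required orthogonality.

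Let $s_k=f_k^\top u_k$, which is at least $\Delta_k$ by convexity. Recall that $f_k=r_k-A_kd_k-\epsilon_k$. Whenever $\|u_k\|^2_{A_k}\le Ts_k$, we get

$$s_k\le r_k^\top u_k+\tfrac54\sqrt{\delta_kTs_k}\le r_k^\top u_k+\tfrac12s_k+T\delta_k,$$

which implies the first inequality in (19).

(i) If $\Delta_K>0$, apply Lemma 4 with $T=\max\{1/\theta,\sqrt{2\nu/\mu}\}$ and use $Z\le\ln(\Delta_0/\Delta_K)$.

(ii) We must show that $\Delta_k\le\phi_k$, where

$$\phi_k=\max\Big\{\frac{480R_A^2}{k+1},\ \frac{480^2\nu R^2}{(k+1)^2}\Big\}.$$

This holds for $k=0$, since (2) at $x^*$ gives $\Delta_0\le\nu R^2/2$. Suppose it first fails at $K\ge1$. Then

$$Z\le\frac2K\sum_{k<K}\ln\frac{K+1}{k+1}\le2.$$

Lemma 4 applies with $T=\max\{R_A^2/\Delta_K,R\sqrt{\nu/\Delta_K}\}<(K+1)/480$. It gives $K<(K+1)/2$, a contradiction. ∎

Neither term in (i) can be removed. Take $F(x)=\frac12x^\top Hx$ with exact gradients and unit steps.

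- If $A\equiv H/\theta$, Lemma 1 gives $\|d_k\|_H\le\theta\|x_k\|_H$. Hence $\Delta_k\ge(1-\theta)^{2k}\Delta_0$ for every choice of subspaces, including $\mathbb R^N$.
- If $A\equiv H$, directions obtained from the gradients by linear combinations and a bounded number of products per iteration lie in a Krylov space of order $O(k)$. In large dimension, such methods need $\Omega(\sqrt{\nu/\mu}\,\ln(1/\varepsilon))$ iterations in the worst case to reach relative accuracy $\varepsilon$ [15, Sec. 2.1.4].

### D. Limits of the usual subspaces

Fix a memory length $M\ge1$. The case $M=1$ covers 3MG. Terms with negative indices are omitted.

*Proposition 1:* Let $N=M+2$, $H=\operatorname{Diag}(1,\dots,1,2)$, $F(x)=\frac12x^\top Hx$ and $A\equiv H$. Let $b_1,\dots,b_N$ be the canonical basis and $b_0=-\sum_{i=1}^Nb_i$. Let the errors be independent and uniform on $\{b_0,\dots,b_N\}$. Run (4) with

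$$V_k=\operatorname{span}\{g_k,\ x_{j+1}-x_j:\ k-M\le j<k\}$$

and stepsizes as in Theorem 1(i). Then $(x_k)$ converges to the minimizer with probability zero.

*Proof:* Work on the event $x_k\to0$, where $g_k=\epsilon_k+o(1)$. Note that $d_k$ minimizes $\|g_k+Hd\|_{H^{-1}}$ over $V_k$.

If $\epsilon_k=b_i$ with $i\ge1$, comparison with $d=-g_k/H_{ii}$ gives $r_k=o(1)$, and so $d_k=-b_i/H_{ii}+o(1)$. If $\epsilon_k=b_0$, we use the identity $g_k^\top H^{-1}r_k=\|r_k\|^2_{H^{-1}}$. In both cases,

$$b_0^\top H^{-1}r_k=\|r_k\|_{H^{-1}}^2+o(1).$$

Let $\mathcal E_k$ be the event that $\epsilon_{k-j}=b_j$ for $0\le j\le M$. Along the indices where it occurs, $V_k$ tends to $\operatorname{span}\{b_0,\dots,b_M\}$. Vectors in this space have equal last two coordinates, so it does not contain $H^{-1}b_0$. Hence $r_k$ stays away from zero along these indices, and

$$b_0^\top d_k\ge c\,\mathbf 1_{\mathcal E_k}-b_0^\top H^{-1}\epsilon_k+o(1).$$

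The series $\sum\gamma_k\epsilon_k$ converges a.s. So does $\sum\gamma_k(\mathbf 1_{\mathcal E_k}-(N+1)^{-M-1})$, whose terms are centered and independent within each residue class modulo $M+1$. Therefore $b_0^\top x_k\to+\infty$ a.s. on the event $x_k\to0$. That event must be null. ∎

Here the majorant is exact and its condition number is 2. Theorems 1 and 2 apply to the same problem.

*Proposition 2:* There exist $\theta,c,\mu_0>0$, depending only on $M$, with the following property. For each $\mu\in(0,\mu_0]$, there are $F(x)=\frac12x^\top Hx$ with $\mu I\preceq H\preceq I$, a metric with $H\preceq A(\cdot)\preceq H/\theta$, and $x_0\ne0$, such that (4) with exact gradients, unit steps and any subspaces satisfying

$$g_k\in V_k\subset\operatorname{span}\{g_k,\ g_j,\ x_{j+1}-x_j:\ k-M\le j<k\}$$

gives $\Delta_k\ge e^{-c\mu k}\Delta_0$ for all $k$.

*Proof:* Let $n=M+1$, and let $P$ be the Chebyshev polynomial of degree $n$ on $[\mu,1]$, normalized by $P(0)=1$. At its extremal points $\mu=\lambda_0<\dots<\lambda_n=1$, it takes the values $\pm\rho$, where $\rho=1-O(\mu)$. List its roots periodically as $\tau_0,\tau_1,\dots$. For some $t>0$, define

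$$H=\operatorname{Diag}(\lambda_i),\qquad g_0=(1,t,\dots,t)^\top,\qquad g_{k+1}=(I-H/\tau_k)g_k.$$

Then $g_{k+2n}=\rho^2g_k$. Let $J_k$ have columns $g_j$ for $\max\{0,k-M\}\le j\le k$.

These objects extend continuously to $\mu=0$. There, the first coordinate of $g_k$ is 1, and the others are nonzero multiples of $t$. Fix $t$ small enough that $\beta_k=\tau_k\|g_k\|^2-g_k^\top Hg_k$ is positive at $\mu=0$ for all $k$. The matrix $J_k^\top HJ_k$ is invertible at $\mu=0$, because a nonzero polynomial of degree at most $M$ cannot vanish at all of $\lambda_1,\dots,\lambda_n$. By periodicity, both properties persist for small $\mu$, uniformly in $k$. Set

$$v_k=HJ_k(J_k^\top HJ_k)^{-1}J_k^\top(\tau_kI-H)g_k,\qquad A_k=H+v_kv_k^\top/\beta_k.$$

We have $v_k^\top g_k=\beta_k$, and hence

$$J_k^\top(g_k-A_kg_k/\tau_k)=0. \tag{23}$$

Also $H\preceq A_k\preceq(1+\chi_k)H$, where

$$\chi_k=\|J_k^\top(\tau_kI-H)g_k\|^2_{(J_k^\top HJ_k)^{-1}}/\beta_k.$$

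This quantity is continuous at $\mu=0$ and $2n$-periodic for $k\ge M$. It is thus at most $1/\theta-1$ for all $k$ and $\mu\le\mu_0$, for suitable $\theta$ and $\mu_0$.

For $\mu>0$, the points $x_k=H^{-1}g_k$ are distinct, as their first coordinates strictly decrease. Define $A(x_k)=A_k$, and $A=H$ elsewhere. By (23) and induction, every admissible subspace rule takes the steps $-g_k/\tau_k$ and generates these points. Since $(\Delta_k)$ is nonincreasing, $\Delta_k\ge\Delta_{2nk}=\rho^{4k}\Delta_0$. ∎

These subspaces need $\Omega(1/\mu)$ iterations to halve the gap. On the same problems, Theorem 3 gives $O(1/\sqrt\mu)$.

### E. Discussion about the assumptions

Assumption 4 contains the noise model of [8], which is the case $\sigma=0$ and $C<\frac12(\sqrt{1+4/\kappa}-1)$. Assumption 5 is the bounded gradient condition of [8]. It is void for a constant metric. The first step in the proof of Theorem 2(ii) shows that it holds, for both variants, whenever $F$ is strongly convex and the noise is bounded.

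The Lipschitz conditions in Assumptions 1 and 3 are additional to those of [8]. Assumption 3 ensures that residuals which cancel still nearly do so after multiplication by $A_k^{-1}$. Theorem 3 needs no regularity of the metric, but it does need small errors: we do not claim acceleration under large noise. The constants in Theorems 1(ii) and 2(i) depend on $\kappa$ but not on $N$. No constant has been optimized.

### F. Link to existing works

Placing a sum of gradients and an anchor direction in the subspace is due to Nemirovski [14]; see also SESOP [13]. These methods minimize $F$ itself over the subspace, which makes the next gradient orthogonal to it. An MM step loses this property, and we recover it by storing residuals. Cubic models for SESOP are studied in [21].

The work closest to Theorem 3 is [10], which also concerns exact subspace minimization. Without knowing $\mu$, it obtains acceleration either with $O(\log k)$ stored vectors, or with bounded storage and a prefactor polynomial in the condition number. Step 1 of Lemma 4 is an estimate-sequence argument of the kind used there and in [15].

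Lemma 4 also removes that prefactor. For exact minimization of $F$ over $x_k+\operatorname{span}\{f_k,p_k,q_k\}$, take $r_k=f_{k+1}$, $\delta_k=2(\Delta_k-\Delta_{k+1})$ and $\nu=L$. Orthogonality, convexity and smoothness give $\|r_k\|^2\le\|f_{k+1}-f_k\|^2\le L\delta_k$ and $\Delta_{k+1}\le r_k^\top u_k$. For $\mu$-strongly convex $F$, the lemma then applies with $T=\sqrt{2L/\mu}$.

Restart-free acceleration by a different, proximal method appears in [11]. Our weights are related to the inverse powers of gradient norms used in [12], [18]. Proposition 2 is an MM counterpart of the window lower bounds in [10], and of the slowdown of conjugate gradients under variable preconditioning [9].

On the stochastic side, (12) uses the mechanism of Blackwell's approachability theorem [2]. The auxiliary sequence $(y_k)$ is borrowed from analyses of error feedback [20]. Error feedback adds past errors to the gradient, and [16] approaches the natural gradient through an auxiliary linear recursion. Here the observed gradient is unchanged, and every direction remains an exact subspace minimizer of the surrogate of [8]. In particular, $F$ decreases monotonically when the gradients are exact.

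## IV. Application to supervised classification

### A. Problem statement

Let $v_1,\dots,v_n$ be feature vectors multiplied by their labels, let $\varphi(t)=\ln(1+e^{-t})$, and let $\mu>0$. As in [8], consider

$$F(x)=\frac1n\sum_{i=1}^n\varphi(v_i^\top x)+\frac\mu2\|x\|^2,\qquad A(x)=\frac1n\sum_{i=1}^n\omega(v_i^\top x)v_iv_i^\top+\mu I,$$

where $\omega(t)=\tanh(t/2)/(2t)$ and $\omega(0)=\frac14$. This is a majorant metric, and $\omega$ is Lipschitz. Assumptions 1–3 hold with $\eta=\mu$ and $\nu=\mu+\|\sum_iv_iv_i^\top\|/(4n)$.

### B. Sampled gradients

Let $g_k$ be computed from independent uniform mini-batches of any fixed size. The error is bounded by $2\max_i\|v_i\|$. It generally does not vanish at $x^*$, so [8] does not apply.

Theorem 1(i) gives $x_k\to x^*$ a.s. The conditional covariance of the error then converges, by continuity. Theorem 2(ii) therefore applies to the tilted variant, for instance with the stepsizes $(k+1)^{-0.51}$ used in [8]. Only the gradient is sampled here; products by $A_k$ are exact.

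### C. Exact gradients

Let $\psi(t)=\sinh(t)/t$, whose logarithm is 1-Lipschitz. For $t\ne s$,

$$\frac{\varphi'(t)-\varphi'(s)}{(t-s)\,\omega(t)}=\frac{\psi((t-s)/2)}{\psi(t/2)\cosh(s/2)}\ge e^{-|s|}.$$

Take $t=v_i^\top x$ and $s=v_i^\top x^*$, multiply by $\omega(t)(t-s)^2$, and average over $i$. This shows that (22) holds on $\mathbb R^N$ with $\theta=\exp(-\max_i|v_i^\top x^*|)$. By Theorem 3, relative accuracy $\varepsilon\le\frac12$ is reached from any starting point in

$$O\Big(\big(e^{\max_i|v_i^\top x^*|}+\sqrt{\nu/\mu}\big)\ln\frac1\varepsilon\Big)$$

iterations. Each uses one gradient, three products by $A_k$, and a $3\times3$ linear system.

## V. Conclusion

The noise restriction and the unaccelerated rates of MM subspace algorithms can both be removed by changing the stored directions. Two directions give convergence under any noise amplitude and, after tilting, reproduce the full-space dynamics. Three directions give an iteration complexity that is optimal for the scheme. Our results are theoretical, and a numerical comparison with 3MG remains to be made. Another open question is the case where the majorant matrices are sampled too.
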